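# Two-Stage Stochastic IPs with Small Costs via Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage stochastic Integer Program (IP) has $s$ first-stage variables and $n$ scenarios, each with $r$ constraints and $t$ second-stage variables. If the second-stage coefficients are bounded by $\Delta$, then their subdeterminants are bounded by $D=(\sqrt r\Delta)^r$. The best known algorithm runs through residue classes of the first-stage variables, and there are at least $e^{(1-o(1))sD}$ of them.

We lower the base of this doubly exponential term from $e\approx2.718$ to $1.485$, at the price of a larger dependency on the rest of the input. For linear costs and finite bounds, we solve the IP deterministically in time
$$1.485^{sD}\cdot 2^{\mathcal O(s^2)}\,(r+t)^{\mathcal O(rs)}\,(n\varphi)^{\mathcal O(s)}\,\gamma^2 .$$
Here $\varphi$ is the largest bit length of an input number and $\gamma$ bounds the second-stage costs. The factor $\gamma^2$ drops to $\lceil\gamma/\eta\rceil^2$ if an additive error $\eta$ in the objective is allowed.

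The main ingredient is a method for minimizing a sum of three periodic functions over the integer points of a polytope. It reduces this task to products of polynomial matrices. The number of residue classes then enters with exponent arbitrarily close to $\omega/6<0.396$, where $\omega$ is the exponent of matrix multiplication.

## 1 Introduction

A student council is planning a boat trip. Every ticket it sells brings in money, and every boat it hires costs money. Boats only come whole, so one passenger too many can use up the entire profit. The council has to settle the following question.

> How many tickets should be sold?

### 1.1 Integer Programming

Suppose that a ticket brings in $p$ and that a boat with $d$ seats costs $q$. With $x$ tickets, $y_1$ boats and $y_2$ empty seats, the council wants to
$$\text{minimize}\quad -px+qy_1\qquad\text{such that}\quad x-dy_1+y_2=0,$$
where all variables are non-negative integers with given upper bounds. This is a small Integer Program (IP). The general form is
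$$\min\{c^Tx\mid Ax=b,\ \ell\le x\le u,\ x\in\mathbb Z^k\}.$$

The problem is NP-hard, so one tries to confine the exponential part of the running time to a parameter. A problem is fixed parameter tractable (fpt) if it can be solved in a time that is a function of the parameter times a fixed polynomial in the input length. Lenstra [26] proved this for the parameter $k$, and Kannan [21] reduced the dependency to $k^{\mathcal O(k)}$. IPs are also fpt in the number of rows together with the largest coefficient, see [11].

### 1.2 Two-stage stochastic IPs

Tickets are sold months before the trip. The council learns only later which of the boat sizes $d_1,\dots,d_n$ is available. Its real question is therefore

> How many tickets should be sold before the size of the boats is known?

The number of tickets is a *first-stage* decision. The number of boats is a *second-stage* decision, taken separately in each *scenario*. In general, a two-stage stochastic IP reads
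$$
\begin{aligned}
\min\ \ & c^{(0)T}x+\sum_{i=1}^n c^{(i)T}y^{(i)}\\
& A^{(i)}x+B^{(i)}y^{(i)}=b^{(i)},\quad \ell^{(i)}\le y^{(i)}\le u^{(i)},\quad y^{(i)}\in\mathbb Z^t\qquad(1\le i\le n),\\
& \ell^{(0)}\le x\le u^{(0)},\quad x\in\mathbb Z^s,
\end{aligned}\tag{1}
$$
with $A^{(i)}\in\mathbb Z^{r\times s}$ and $B^{(i)}\in\mathbb Z^{r\times t}$. Throughout, all data are integral and all bounds are finite. We use the following quantities.

- $\Delta\ge1$ bounds the absolute entries of the blocks $B^{(i)}$.
- $\delta$ is the largest absolute subdeterminant of these blocks. Hadamard's inequality gives $\delta\le D:=(\sqrt r\Delta)^r$.
- $\gamma\ge1$ bounds the absolute entries of $c^{(1)},\dots,c^{(n)}$.
- $\varphi\ge2$ bounds the bit length of every input number.

In the example, scenario $i$ needs $\lceil x/d_i\rceil$ boats. This is a linear function plus a function of period $d_i$. Each period is short, but their least common multiple can be as large as $\operatorname{lcm}(1,\dots,\delta)=e^{(1+o(1))\delta}$. This effect makes the known running times doubly exponential in $r$.

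Hemmecke and Schultz [15] gave the first fpt-algorithm, and Klein [22] the first explicit doubly exponential bound. When $\Delta$ also bounds the blocks $A^{(i)}$, Jansen, Klein and Reuter [19, Theorem 1] state the running time
$$3^{\mathcal O((r+s)s^s(2r\Delta+1)^{rs})}\cdot n\log^3n\cdot\log\|u-\ell\|_\infty\cdot\log\|c\|_\infty .$$
Cslovjecsek et al. [5] obtained a similar parameter dependency with a strong fpt-algorithm. Under the Exponential Time Hypothesis, a doubly exponential dependency on the block size is necessary already for $s=1$ [18].

Later work guesses the residue of $x$ modulo a suitable period, after which the problem becomes convex. Cslovjecsek et al. [6] did this for feasibility, and Eisenbrand and Rothvoss [10] for optimization. Both allow large entries in the $A^{(i)}$. The best bound we know of is due to Ligthart [27, Theorem 2]. It also covers separable convex objectives and reads
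$$2^{\mathcal O(sD+s^2\log s)}\cdot nt\log^{\mathcal O(1)}t\cdot\log^{\mathcal O(1)}\|u-\ell\|_\infty .$$
The period there is built from $\operatorname{lcm}(1,\dots,\lfloor D\rfloor)$, so the algorithm solves at least $e^{(1-o(1))sD}$ convex problems.

We show that the residue classes need not be visited one at a time. Let $\omega<2.372$ denote the exponent of matrix multiplication [8].

**Theorem 1.** *For every fixed $\varepsilon>0$, the two-stage stochastic IP (1) can be solved deterministically in time*
$$e^{(\omega/6+\varepsilon)s\delta}\cdot 2^{\mathcal O(s^2)}\,(r+t)^{\mathcal O(rs)}\,(n\varphi)^{\mathcal O(s)}\,\gamma^2 .$$
*In particular, the first factor can be replaced by $1.485^{sD}$.*

The blocks $A^{(i)}$, the right-hand sides, the bounds and the first-stage costs enter only through their bit length. Large second-stage costs can be traded against accuracy, while all constraints remain exactly satisfied.

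**Theorem 2.** *Let $\eta\ge1$ be an integer given with the input. One can find a feasible solution of (1) of cost less than $\mathrm{OPT}+\eta$, or report infeasibility, within the time of Theorem 1 with $\gamma^2$ replaced by $\lceil\gamma/\eta\rceil^2$.*

To compare the bounds, let $D$ grow, and assume that $s$, $r\log(r+t)$ and $\log(n\varphi\gamma)$ are $o(D)$. This allows blocks that contain all $(2\Delta+1)^r$ possible columns. It also allows $n$ and $\gamma$ to be doubly exponential in $r$. In this range the total running time falls from at least $e^{(1-o(1))sD}$ to $\mathcal O(1.485^{sD})$, which is less than the $0.396$-th power of the former.

Theorem 1 does not replace Ligthart's algorithm on all inputs. It is pseudo-polynomial in the second-stage costs. Its degree in $n$ and $\varphi$ grows with $s$, and its degree in $t$ grows with $rs$. The algorithm also needs doubly exponential memory.

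The proof first cuts the first-stage space into cells. On each cell, the objective is an affine function plus functions of period at most $\delta$. We then distribute the large primes over three moduli $Q_1,Q_2,Q_3$ of similar size. For an integer $Q_1z_1+Q_2z_2+Q_3z_3$, the residue modulo $Q_j$ does not depend on $z_j$. Searching through such integers is therefore a search for a triangle in a tripartite graph. The main difficulty is that many triples may give the same integer. Lemma 7 turns this redundancy into a convolution, and fast polynomial multiplication makes up for the loss.

### 1.3 Further Related Work

#### 1.3.1 Techniques

Splitting a search space in two is the meet-in-the-middle method of Horowitz and Sahni [16]. Bernstein [2] uses such a split for congruence conditions. A balanced split in two leads to tables whose size is the square root of the period, and our exponent lies below this.

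Triangle detection by matrix multiplication is due to Itai and Rodeh [17]. Williams [29] combined it with a split in three for constraint satisfaction, and Dorn [7] used matrix multiplication on branch decompositions. The encoding of small weights as exponents goes back to Yuval [30].

The periodicity of the integrality gap was found by Gomory [13]. Lemma 7 uses the covering argument of Ruzsa [28]. Lemma 8 is a variant of the coverings of Eisenbrand, Hähnle and Niemeier [9] and of Goemans and Rothvoss [12].

#### 1.3.2 Block-structured IPs

Transposing the matrix of (1) gives $n$-fold IPs, for which a singly exponential parameter dependency suffices [4]. Nesting the two-stage structure gives multistage IPs [23]. The common generalization of two-stage and $n$-fold IPs is the class of 4-block IPs. It was recently shown to be fpt by Jansen, Ohnesorge and Wambsganz [20] and by Koutecký, Lassota and Ligthart [24]. Both algorithms also enumerate residue classes.

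## 2 Preliminaries

Running times count bit operations on a random access machine, and hidden constants may depend on $\varepsilon$. We write $\tilde{\mathcal O}(T)$ for $T$ times a polynomial in $s$, in $\log T$ and in the bit lengths of the numbers involved. A function on $\mathbb Z^s$ is *$d$-periodic* if it depends only on the residue of its argument modulo $d\mathbb Z^s$.

The prime number theorem gives $\operatorname{lcm}(1,\dots,\delta)=e^{(1+o(1))\delta}$, see [14]. We split this number into one small and three balanced parts.

**Lemma 1.** *Let $\delta\ge25$. In time $\delta^{\mathcal O(1)}$ one can compute positive integers $L_0\le\delta^{\sqrt\delta}$ and $Q\le e^{(1/3+o(1))\delta}$, and pairwise coprime integers $Q_1,Q_2,Q_3\in(Q/5,Q]$, such that every positive integer $d\le\delta$ divides one of $L_0Q_1$, $L_0Q_2$, $L_0Q_3$.*

*Proof.* For each prime $p\le\sqrt\delta$ take its largest power not exceeding $\delta$, and let $L_0$ be the product of these powers. Every $d\le\delta$ divides $L_0$, or it divides $L_0p$ for a single prime $p\in(\sqrt\delta,\delta]$.

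Distribute the primes in $(\sqrt\delta,\delta]$ over three groups, always adding the next prime to a group with the smallest product. The three products stay within a factor $\delta$ of each other. Hence the largest product $Q$ is at most $\delta\cdot\operatorname{lcm}(1,\dots,\delta)^{1/3}$.

No group contains $2$, $3$ or $5$. Multiply the three products by the largest powers of $2$, $3$ and $5$, respectively, that keep them at most $Q$. This gives $Q_1,Q_2,Q_3$. □

### 2.1 Proximity

**Lemma 2** (Cook, Gerards, Schrijver, Tardos [3])**.** *Let $M$ be an integral matrix with $k$ columns and all subdeterminants at most $\delta$ in absolute value. Suppose that $\min\{c^Ty\mid My\le b\}$ has an optimal real solution $y$ and a feasible integral solution. Then there is an optimal integral solution $z$ with $\|z-y\|_\infty\le k\delta$.*

Adding unit rows or negated copies of rows preserves a bound $\delta\ge1$ on the subdeterminants. The lemma thus applies to equations with variable bounds.

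### 2.2 Lattices

**Lemma 3** (Lenstra, Lenstra, Lovász [25]; Babai [1])**.** *Given a basis of a rational lattice $\mathcal L$ of rank $k$, one can compute in polynomial time a basis $\mathbf e_1,\dots,\mathbf e_k$ with*
$$\prod_{\nu}\|\mathbf e_\nu\|_2\le2^{k(k-1)/4}\det\mathcal L\qquad\text{and}\qquad|\xi_\nu|\,\|\mathbf e_\nu\|_2\le3^k\Big\|\sum_\mu\xi_\mu\mathbf e_\mu\Big\|_2$$
*for all $\xi\in\mathbb R^k$ and all $\nu$.*

We call such a basis *reduced*. The second inequality follows from Babai's bound that the angle between $\mathbf e_\nu$ and the span of the other basis vectors has sine at least $(\sqrt2/3)^k$.

### 2.3 Polynomial Matrices

Fix a constant $\tau>\omega$. In particular, $\tau>2$.

**Lemma 4.** *Two $N\times N$ matrices whose entries are univariate polynomials of degree at most $m\ge1$ with coefficients in $\{0,1\}$ can be multiplied over the integers in time $\tilde{\mathcal O}(N^\tau m)$.*

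*Proof.* Substitute the least power of two exceeding $N(m+1)$ for the variable. The coefficients of the product can be read off from the product of the resulting integer matrices. Recursive matrix multiplication uses $\mathcal O(N^\tau)$ operations on numbers with $\mathcal O(m\log(2Nm))$ bits, and each operation takes near-linear time. □

## 3 Two-Stage Stochastic IPs

This section first introduces *triangle systems*. They describe sets of residue classes over which a sum of three periodic functions can be minimized quickly. We show that intervals are approximated by cheap triangle systems, and then pass from intervals to polytopes. The last part reduces the IP (1) to this setting.

### 3.1 Triangle Systems

Fix pairwise coprime integers $Q_1,Q_2,Q_3\in(Q/5,Q]$ and let $L=Q_1Q_2Q_3$. The index $j$ is read modulo $3$.

**Definition 1.** A *triangle system* of dimension $k$, order $N\ge1$ and span $m\ge1$ consists of vertex sets $V_1,V_2,V_3$ of size at most $N$ and edge lists $E_1,E_2,E_3$. An edge of $E_j$ joins a vertex of $V_{j+1}$ to a vertex of $V_{j+2}$. It carries an integer *label* in $[-m,m]$ and a *residue* in $(\mathbb Z/Q_j\mathbb Z)^k$. Parallel edges are allowed.

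A *triangle* consists of vertices $v_j\in V_j$ and, for each $j$, an edge of $E_j$ joining $v_{j+1}$ and $v_{j+2}$, such that the three labels sum to zero. It *represents* every $x\in\mathbb Z^k$ that has the three residues of its edges. The system represents the points represented by its triangles. Its *cost* is $\max\{N^\tau m,|E_1|,|E_2|,|E_3|\}$.

By the Chinese remainder theorem, a triangle represents exactly one class modulo $L\mathbb Z^k$.

**Example 1.** Let $V_j=\{1,\dots,N\}$. Join $v_{j+1}$ and $v_{j+2}$ by an edge with label $0$ and residue $Q_{j+1}v_{j+1}+Q_{j+2}v_{j+2}$ modulo $Q_j$. This system has cost $N^\tau$ and represents all integers $Q_1v_1+Q_2v_2+Q_3v_3$. These can be $N^3$ different numbers. If $Q_3=Q_1+Q_2$, however, there are fewer than $4N^2$ of them, and nothing is gained. The labels serve to handle such relations.

#### 3.1.1 Properties of Triangle Systems

Let $f=f_1+f_2+f_3$, where $f_j:\mathbb Z^s\to\{0,\dots,W\}\cup\{\infty\}$ is $Q_j$-periodic and given by a table, and $W\ge1$.

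**Lemma 5.** *Consider a triangle system of dimension $s$ and cost $C$. In time $\tilde{\mathcal O}(CW)$ one can find a represented point that minimizes $f$, or report that no represented point has a finite value.*

*Proof.* Give each edge of $E_j$ the value of $f_j$ at its residue as a weight, and delete edges of infinite weight. We need a triangle of least total weight.

For $j=1,2$ form a matrix $M_j$ indexed by $V_{j+1}\times V_{j+2}$. Its entry is the sum of the distinct monomials $Y^{m+\text{label}}Z^{\text{weight}}$ of the edges between the two vertices. The entry $(v_2,v_1)$ of $M_1M_2$ contains $Y^{2m+g}Z^w$ if and only if some path from $v_2$ through $V_3$ to $v_1$ has label sum $g$ and weight $w$.

All exponents of $Y$ in the product are at most $4m$. We may therefore substitute $Z=Y^{4m+1}$, and Lemma 4 computes the product in time $\tilde{\mathcal O}(N^\tau mW)$.

Record the least $w$ for every triple $(v_2,v_1,g)$. One pass over $E_3$ finds the third edge of an optimal triangle. One pass over $E_1$, with lookups in a sorted copy of $E_2$, finds the other two edges. The Chinese remainder theorem gives the point. □

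**Lemma 6.** *Consider one-dimensional triangle systems of costs $C_1,\dots,C_s$ that represent the sets $R_1,\dots,R_s$. There is a system of cost at most $4^sC_1\cdots C_s$ that represents $R_1\times\dots\times R_s$. It can be built in time $\tilde{\mathcal O}(4^sC_1\cdots C_s)$.*

*Proof.* Take Cartesian products of the vertex sets and of the edge lists, and combine the residues into vectors. Let $m_1,\dots,m_s$ be the spans. A tuple of edges with labels $g_1,\dots,g_s$ receives the label
$$\sum_{\nu=1}^s g_\nu\prod_{\mu<\nu}4m_\mu ,$$
whose absolute value is at most $\prod_\nu4m_\nu$. In coordinate $\nu$, a sum of three labels has absolute value less than $4m_\nu$. Hence three new labels sum to zero if and only if the old labels do so in every coordinate. □

#### 3.1.2 Triangle Systems for Intervals

The next lemma is the core of the algorithm. Its bound is independent of the length of the interval. Set $K=54$.

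**Lemma 7.** *For every integer $U\ge0$ one can build in time $\tilde{\mathcal O}(Q^{\tau/2})$ a family of one-dimensional triangle systems of total cost $\mathcal O(Q^{\tau/2})$ such that*

*(i) every integer in $[0,U]$ is represented by some system, and*

*(ii) every triangle of every system represents some integer in $[-KU,KU]$.*

*Proof.* We distinguish three ranges of $U$.

**Case 1: $U<Q$.** For each integer in $[0,U]$ take a system with a single triangle. The total cost is at most $Q$.

**Case 2: $Q\le U\le Q^2/10$.** Let $X=\lfloor U/Q\rfloor$. Then
$$1\le X\le Q/10\qquad\text{and}\qquad QX\le U<2QX .$$
The linear map $\pi(z)=Q_1z_1+Q_2z_2+Q_3z_3$ sends $\mathbb Z^3$ onto $\mathbb Z$. Its integral kernel $\mathcal K$ is a lattice of rank $2$ with determinant $\|(Q_1,Q_2,Q_3)\|_2\le\sqrt3Q$. Compute a reduced basis $k,k'$ of $\mathcal K$, with Euclidean lengths $\lambda,\lambda'$. Lemma 3 gives $\lambda\lambda'\le3Q$. Define
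$$p=\lceil\lambda/X\rceil,\quad p'=\lceil\lambda'/X\rceil,\quad q=\lceil X/\lambda\rceil,\quad q'=\lceil X/\lambda'\rceil .$$
We have $p\le2\max\{1,\lambda/X\}\le2q\lambda/X$, and likewise for $p'$. Therefore
$$1\le pp'\le\frac{12\,Q\,qq'}{X^2}.\tag{2}$$

**Claim 1:** One can list at most $pp'$ *base points* $x_0\in\mathbb Z$ with $|x_0|\le3Q$ such that every integer $x\in[0,U]$ equals $x_0+\pi(z)$ for some base point and some $z\in\mathbb Z^3$ with $\|z\|_\infty\le13X$.

*Proof of the claim:* For integers $0\le a<p$ and $0\le a'<p'$, round the vector $\frac ap k+\frac{a'}{p'}k'$ down to an integral vector $z^0$, and let $x_0=\pi(z^0)$. Since $\pi$ vanishes on the unrounded vector, $|x_0|\le3Q$.

Now let $x\in[0,U]$. After subtracting a vector of $\mathcal K$, an integral preimage of $x$ has the form
$$\bar z=(x/Q_1,0,0)^T+\alpha k+\alpha'k'\qquad\text{with }\alpha,\alpha'\in[0,1).$$
Here $x/Q_1<10X$. Choose $a=\lfloor\alpha p\rfloor$ and $a'=\lfloor\alpha'p'\rfloor$. Then
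$$\|\bar z-z^0\|_\infty\le10X+\lambda/p+\lambda'/p'+1\le13X,$$
so $z=\bar z-z^0$ has the required properties. ◁

We next use short vectors of $\mathcal K$ to shrink the vertex sets. Let
$$I=\{ak+a'k'\mid a,a'\in\mathbb Z,\ 0\le a<q,\ 0\le a'<q'\}.$$
As $(q-1)\lambda<X$ and $(q'-1)\lambda'<X$, every vector of the difference set $I-I$ has length less than $2X$.

**Claim 2:** For each $j$ one can compute a set $V_j$ of at most $30X/(qq')$ integers in $[-13X,13X]$ such that every integer in this interval equals $v+\kappa_j$ for some $v\in V_j$ and $\kappa\in I-I$.

*Proof of the claim:* Consider a non-zero $\kappa\in\mathcal K$ with $\kappa_j=0$. Then $Q_{j+1}\kappa_{j+1}=-Q_{j+2}\kappa_{j+2}$, and by coprimality $\kappa_{j+1}$ is a non-zero multiple of $Q_{j+2}$. Thus $\|\kappa\|_2>Q/5\ge2X$ and $\kappa\notin I-I$. It follows that the set $I_j$ of $j$-th coordinates of $I$ has exactly $qq'$ elements.

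Choose a maximal set $V_j$ of integers in $[-13X,13X]$ whose translates $v+I_j$ are pairwise disjoint. These translates lie in $(-15X,15X)$, which gives the size bound. By maximality, every integer of the interval lies in $V_j+I_j-I_j$.

To compute $V_j$, scan the interval, select each unmarked integer $v$, and mark the at most $4qq'$ elements of $v+I_j-I_j$. This takes $\mathcal O(X)$ operations. ◁

Consider a base point $x_0$, vertices $v_j\in V_j$, arbitrary vectors $\kappa^{(1)},\kappa^{(2)},\kappa^{(3)}\in\mathcal K$, and the integer
$$x=x_0+\sum_{j=1}^3Q_j\big(v_j+\kappa^{(j)}_j\big).\tag{3}$$
Set $\mu^{(j)}=\kappa^{(j+1)}-\kappa^{(j+2)}$, so that $\mu^{(1)}+\mu^{(2)}+\mu^{(3)}=0$. Because $\kappa^{(j+2)}\in\mathcal K$, we have
$$Q_{j+2}\kappa^{(j+2)}_{j+2}\equiv-Q_{j+1}\kappa^{(j+2)}_{j+1}\pmod{Q_j}.$$
Inserting this into (3) yields
$$x\equiv x_0+Q_{j+1}\big(v_{j+1}+\mu^{(j)}_{j+1}\big)+Q_{j+2}v_{j+2}\pmod{Q_j}.\tag{4}$$

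For each base point we now define a system on $V_1,V_2,V_3$. Let
$$\mathcal M=\{ak+a'k'\mid a,a'\in\mathbb Z,\ |a|\le2(q-1),\ |a'|\le2(q'-1)\}.$$
For all $v_{j+1}\in V_{j+1}$, $v_{j+2}\in V_{j+2}$ and $\mu^{(j)}=ak+a'k'\in\mathcal M$, the list $E_j$ receives an edge. Its residue is the right-hand side of (4), and its label is $a+6qa'$. The span is at most $14qq'$. A sum of three coefficients $a$ has absolute value less than $6q$. Hence three labels sum to zero if and only if the three vectors $\mu^{(j)}$ do.

By the two claims, every integer in $[0,U]$ has the form (3) with all $\kappa^{(j)}\in I-I$. Then all $\mu^{(j)}$ lie in $\mathcal M$, and (4) proves (i).

Conversely, consider a triangle with vectors $\mu^{(1)},\mu^{(2)},\mu^{(3)}\in\mathcal M$ that sum to zero. They arise from $\kappa^{(1)}=-\mu^{(2)}$, $\kappa^{(2)}=\mu^{(1)}$ and $\kappa^{(3)}=0$, and these vectors have length less than $4X$. By (4), the triangle represents the integer (3). Its absolute value is at most $3Q+3Q\cdot17X\le54U$, which proves (ii).

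It remains to bound the cost. Write $\bar X=X/(qq')$. Each system has order $N\le30\bar X$ and at most $16N^2qq'$ edges in each list. Its cost is thus $\mathcal O(\bar X^\tau qq')$. By the upper bound in (2), the total cost is
$$\mathcal O\big(pp'\cdot\bar X^\tau qq'\big)=\mathcal O\big(Q\,\bar X^{\tau-2}\big).$$
Inequality (2) also gives $\bar X^2\le X^2/(qq')\le12Q$. Since $\tau>2$, the total cost is $\mathcal O(Q^{\tau/2})$.

**Case 3: $U\ge Q$ and $U>Q^2/10$.** Representation depends only on the class modulo $L$. For (i) it therefore suffices to treat $[0,U']$ with $U'=\min\{U,L\}$. Let $T=\lceil L/U'\rceil$. Then $T\le10Q+1$ and $1\le TU'/L\le2$.

Let $n_j$ be an inverse of $L/Q_j$ modulo $Q_j$, and let $\theta_j(x)$ be the fractional part of $n_jx/Q_j$. The Chinese remainder theorem gives
$$x/L\equiv\theta_1(x)+\theta_2(x)+\theta_3(x)\pmod 1.$$
The integer $h_j(x)=\lfloor T\theta_j(x)\rfloor$ depends only on $x$ modulo $Q_j$. For some $\zeta\in[0,3)$ we have
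$$h_1(x)+h_2(x)+h_3(x)\equiv Tx/L-\zeta\pmod T.\tag{5}$$

We use one system of order $1$. For $j=1,2$, the list $E_j$ has one edge per residue, with label $h_j$. The list $E_3$ has an edge with label $h_3-g$ for every residue and every integer $g\in[0,3T)$ that is congruent modulo $T$ to one of $-2,\dots,2$. There are at most $15$ such $g$, so the cost is $\mathcal O(Q)$.

An integer $x$ is represented exactly if the left-hand side of (5) is congruent to one of $-2,\dots,2$. For $x\in[0,U']$, the right-hand side of (5) is an integer in $(-3,2]$, which proves (i). If $x$ is represented, then adding a multiple of $L$ to it achieves $Tx/L\in[-2,5)$. Then $|x|\le5L/T\le5U$, which proves (ii).

In all three cases the construction takes $\tilde{\mathcal O}(Q)$ time in addition to writing down the systems. □

**Corollary 1.** *Let $f$ be as in Lemma 5 and let $U_1,\dots,U_s\ge0$ be integers. In time $\tilde{\mathcal O}(2^{\mathcal O(s)}Q^{\tau s/2}W)$ one can find $\xi\in\mathbb Z^s$ with $|\xi_\nu|\le KU_\nu$ for all $\nu$ and*
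$$f(\xi)\le\min\{f(\xi')\mid\xi'\in\mathbb Z^s,\ 0\le\xi'_\nu\le U_\nu\text{ for all }\nu\}.$$

*Proof.* Apply Lemma 7 to each $U_\nu$. For every choice of one system per coordinate, form the product by Lemma 6 and apply Lemma 5. The costs of these products add up to at most $4^s$ times the product of the total costs of the families. This is $2^{\mathcal O(s)}Q^{\tau s/2}$.

Take the best point found, or $0$ if none has a finite value. By (i), it is at least as good as every point of the box. Replace each coordinate by a representative modulo $L$ of least absolute value. This does not change $f$, and (ii) gives the required bounds. □

### 3.2 A Bound for Periodic Functions on Polytopes

The point found by Corollary 1 may lie outside the given box. We therefore cover a polytope by boxes that stay inside it when enlarged.

Let $P=\{x\in\mathbb R^s\mid a_h^Tx\le\beta_h,\ 1\le h\le H\}$ be contained in $[-2^\psi,2^\psi]^s$. Assume that all coefficients are integers of absolute value at most $2^\psi$, where $\psi\ge2$.

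**Definition 2.** A *frame* in $P$ consists of $x_0,\mathbf e_1,\dots,\mathbf e_s\in\mathbb Z^s$ and integers $U_1,\dots,U_s\ge0$ such that $x_0+\sum_\nu\xi_\nu\mathbf e_\nu\in P$ whenever $|\xi_\nu|\le KU_\nu$ for all $\nu$. It *covers* the points of this form with integral $\xi_\nu\in[0,U_\nu]$.

**Lemma 8.** *In time $2^{\mathcal O(s^2)}(H\psi)^{\mathcal O(s)}$ one can list frames in $P$ that together cover $P\cap\mathbb Z^s$.*

*Proof.* Let $\sigma_h(x)=\beta_h+1-a_h^Tx$. An integral point lies in $P$ if and only if all $\sigma_h$ are positive. In that case their values lie in $[1,(s+2)4^\psi]$.

Set $M=(K+2)s^23^s$. Cover this range by intervals $[2^k,2^{k+1}]$ with $k\ge0$, and cut each of them into $M$ equal *pieces*. There are $2^{\mathcal O(s)}\psi$ pieces. The length $|J|$ of a piece $J$ is at most $1/M$ times any of its points.

Run through all sets $S$ of $s$ indices with linearly independent $a_h$, and all choices of pieces $J_h$ for $h\in S$. Consider
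$$\Pi=\{x\mid\sigma_h(x)\in J_h\text{ for }h\in S\},\qquad\|v\|^2=\sum_{h\in S}\big(a_h^Tv/|J_h|\big)^2 .$$
In this Euclidean norm, $\Pi$ has diameter $\sqrt s$. Compute a basis $\mathbf e_1,\dots,\mathbf e_s$ of $\mathbb Z^s$ that is reduced for this norm. By Lemma 3, the $\nu$-th coordinate in this basis ranges over $\Pi$ in an interval of length at most $3^s\sqrt s/\|\mathbf e_\nu\|$.

Discard the choice if one of these intervals contains no integer. Otherwise let $\alpha_\nu,\dots,\alpha_\nu+U_\nu$ be the integers of the $\nu$-th interval, and set $x_0=\sum_\nu\alpha_\nu\mathbf e_\nu$. Output these data if all corners $x_0+\sum_\nu\pm KU_\nu\mathbf e_\nu$ lie in $P$. By convexity they then form a frame. There are $2^{\mathcal O(s^2)}(H\psi)^s$ choices, which gives the running time.

It remains to show that every $x\in P\cap\mathbb Z^s$ is covered. Choose $S$ to maximize the absolute determinant of the vectors $a_h/\sigma_h(x)$, $h\in S$. The maximum is positive because $P$ is non-empty and bounded. Choose pieces $J_h\ni\sigma_h(x)$. Then $x\in\Pi$, so the choice is not discarded, and $x=x_0+\sum_\nu\xi_\nu\mathbf e_\nu$ with integral $\xi_\nu\in[0,U_\nu]$.

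Every corner has the form $x+v$ with
$$\|v\|\le(K+1)\sum_\nu U_\nu\|\mathbf e_\nu\|\le(K+1)\,s^{3/2}3^s .$$
By Cramer's rule and the choice of $S$, every $a_g/\sigma_g(x)$ is a combination of the vectors $a_h/\sigma_h(x)$, $h\in S$, with coefficients in $[-1,1]$. Hence
$$\frac{|a_g^Tv|}{\sigma_g(x)}\le\sum_{h\in S}\frac{|a_h^Tv|}{\sigma_h(x)}\le\frac1M\sum_{h\in S}\frac{|a_h^Tv|}{|J_h|}\le\frac{\sqrt s\,\|v\|}M<1 .$$
Thus $\sigma_g(x+v)>0$ for all $g$. The corners are integral, so they lie in $P$, and the frame is output. □

**Theorem 3.** *Let $w_1,\dots,w_n:\mathbb Z^s\to\{0,\dots,W\}\cup\{\infty\}$ be given by tables, where $W\ge1$ and $w_i$ is $d_i$-periodic with $d_i\le\delta$. For every fixed $\varepsilon>0$, one can find a minimizer of $w_1+\dots+w_n$ on $P\cap\mathbb Z^s$, or report that no point has a finite value, in time*
$$e^{(\omega/6+\varepsilon)s\delta}\cdot2^{\mathcal O(s^2)}(H\psi)^{\mathcal O(s)}\cdot n^{\mathcal O(1)}\,W\log^{\mathcal O(1)}(2W).$$

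*Proof.* We may assume $\delta\ge25$. Compute $L_0,Q_1,Q_2,Q_3$ by Lemma 1, and assign each $i$ to an index $j$ for which $d_i$ divides $L_0Q_j$.

For each $\rho\in\{0,\dots,L_0-1\}^s$ apply Lemma 8 to the polytope $\{x'\mid\rho+L_0x'\in P\}$. Its numbers have $\mathcal O(\psi+\delta+\log s)$ bits. For each frame define
$$f_j(\xi)=\sum_{i\text{ assigned to }j}w_i\Big(\rho+L_0\big(x_0+\sum_\nu\xi_\nu\mathbf e_\nu\big)\Big).$$
This function is $Q_j$-periodic, and its finite values are at most $nW$. Its table can be filled in time $\tilde{\mathcal O}(nQ^s)$.

Apply Corollary 1 to $f_1+f_2+f_3$. By Definition 2, its answer corresponds to an integral point of $P$. This point is at least as good as every point that comes from the covered part of the frame. The best answer over all $\rho$ and all frames is therefore optimal.

Finally, Lemma 1 gives
$$L_0\cdot Q^{\tau/2}\cdot\delta^{\mathcal O(1)}\le e^{(\tau/6+o(1))\delta}.$$
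For $\tau=\omega+3\varepsilon$, the $s$-th power of this quantity is at most $2^{\mathcal O(s)}e^{(\omega/6+\varepsilon)s\delta}$. □

### 3.3 A Bound on the Running Time

We return to the IP (1). Append an $r\times r$ identity matrix to each $B^{(i)}$, and give the new variables cost $0$ and both bounds $0$. The blocks now have full row rank and $\bar t=r+t$ columns, and the only new subdeterminant values are $0$ and $\pm1$. We compute $\delta$ from their $r\times r$ minors and raise it to $25$ if it is smaller. This costs a factor $2^{\mathcal O(s)}$ in the final bound.

For $x\in\mathbb Z^s$, let $\Phi_i(x)$ be the least cost of a feasible integral $y^{(i)}$, or $\infty$ if there is none. The task is to minimize
$$F(x)=c^{(0)T}x+\sum_{i=1}^n\Phi_i(x)$$
over the integral points with $\ell^{(0)}\le x\le u^{(0)}$.

Consider one scenario and drop its index. A *basis* is a set $J$ of $r$ columns with $d_J:=|\det B_J|\ne0$. For $k\notin J$, let $h^k$ be the kernel vector of $B$ with $h^k_k=1$ and support in $J\cup\{k\}$. Set $y_k=\ell_k$ if the first non-zero entry of $(c^Th^k,h^k_1,\dots,h^k_{\bar t})$ is positive, and $y_k=u_k$ otherwise. The equations $By=b-Ax$ determine the remaining entries.

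We call the resulting vector $y^J(x)$. By Cramer's rule, $d_Jy^J(x)$ is an affine function of $x$ with integral coefficients.

**Lemma 9.** *If $y^J(x)$ satisfies the bounds, then it is optimal for the linear relaxation of the scenario. If this relaxation is feasible, then some $y^J(x)$ satisfies the bounds.*

*Proof.* Every real feasible $y$ satisfies
$$y-y^J(x)=\sum_{k\notin J}\big(y_k-y^J_k(x)\big)h^k .$$
Each summand has non-negative cost by the choice of the bounds. This proves the first statement.

For the second, replace $c$ by $c+(\zeta,\zeta^2,\dots,\zeta^{\bar t})^T$ for a sufficiently small $\zeta>0$. For every basis, the reduced cost of $k\notin J$ is then non-zero and has the sign used in the definition of $y^J$. A feasible and bounded linear program has a basic solution that is both primal and dual feasible. For the perturbed costs, such a solution is one of the $y^J(x)$. □

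The *slack functions* are
$$d_J\big(y^J_k(x)-\ell_k\big)\qquad\text{and}\qquad d_J\big(u_k-y^J_k(x)\big),$$
taken over all scenarios, all bases $J$ and all $k\in J$. They are affine with integral coefficients. Let $R=\bar t\delta^2$.

**Definition 3.** Two integral points in $[\ell^{(0)},u^{(0)}]$ belong to the same *cell* if, for every slack function, their two values are equal, or both negative, or both larger than $R$. A cell is *admissible* if every scenario $i$ has a basis $J_i$ whose slack functions are non-negative on the cell.

By Lemma 9, every $x$ within the bounds with $F(x)<\infty$ lies in an admissible cell.

**Lemma 10.** *For some $H\le n\,\bar t^{\,\mathcal O(r)}\delta^2+2s$, there are at most $(H+1)^s$ cells. Each is the set of integral points of a polytope with at most $H$ inequalities. These polytopes can be listed in time $H^{\mathcal O(s)}\varphi^{\mathcal O(1)}$.*

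*Proof.* A cell is determined by choosing one of $\sigma\le\theta$ and $\sigma\ge\theta+1$, for every slack function $\sigma$ and every $\theta\in\{-1,\dots,R\}$. Let $H$ be the number $2rn\bar t^{\,r}(R+2)$, which bounds the number of these pairs, plus $2s$ for the first-stage bounds.

Start from the box $[\ell^{(0)},u^{(0)}]$ and branch on one pair at a time. Discard empty polytopes by linear programming. At any moment, the surviving polytopes lie in distinct regions of the arrangement of the hyperplanes $\sigma=\theta+\frac12$ with non-constant $\sigma$. There are at most $(H+1)^s$ such regions. At the end, remove polytopes without integral points by Kannan's algorithm [21]. □

Fix an admissible cell and bases $J_i$ as in Definition 3. On this cell we write $F=G+g_1+\dots+g_n$, where
$$G(x)=c^{(0)T}x+\sum_{i=1}^nc^{(i)T}y^{J_i}(x),\qquad g_i(x)=\Phi_i(x)-c^{(i)T}y^{J_i}(x).$$
The function $G$ is affine, and $g_i$ is the integrality gap of scenario $i$.

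**Lemma 11.** *On the cell, $g_i$ takes values in $[0,\bar t^{\,2}\delta\gamma]\cup\{\infty\}$. If two points $x,x'$ of the cell are congruent modulo $d_{J_i}$, then $g_i(x)=g_i(x')$. The value $g_i(x)$ and, if it is finite, an optimal $y^{(i)}$ can be computed in time $(\bar t\delta)^{\mathcal O(r)}(s\varphi)^{\mathcal O(1)}$.*

*Proof.* Drop the index $i$, and let $y=y^J(x)$ and $y'=y^J(x')$. Suppose that $g(x)$ is finite. By Lemmas 9 and 2, there is an optimal integral solution $z$ for $x$ with $\|z-y\|_\infty\le\bar t\delta$. This gives the range of $g$.

Since $x\equiv x'$ modulo $d_J$, the vector $y'-y$ is integral. Hence $z'=z+y'-y$ is integral, and it satisfies the equations for $x'$. We check its bounds.

If $y'_k=y_k$, then $z'_k=z_k$. Otherwise $k\in J$, and both slack functions of $k$ take different values at $x$ and $x'$. These values are non-negative, so by Definition 3 they exceed $R$. Thus $y'_k$ is more than $R/d_J\ge\bar t\delta$ away from both bounds. As $|z'_k-y'_k|=|z_k-y_k|\le\bar t\delta$, the entry $z'_k$ is feasible.

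It follows that $g(x')\le c^T(z'-y')=c^T(z-y)=g(x)$. Exchanging $x$ and $x'$ gives equality, including the case of infinite values.

To compute $z$, we search the vectors within distance $\bar t\delta$ of $y$ by dynamic programming over the columns. The state is a partial sum of $B(z-\lfloor y\rfloor)$. The entries of $B$ are at most $\delta$ in absolute value, so there are $(\bar t\delta)^{\mathcal O(r)}$ states. □

*Proof of Theorem 2.* We treat each admissible cell separately. Round the gaps to
$$w_i=\lceil n\,g_i/\eta\rceil,\qquad w=w_1+\dots+w_n .$$
By Lemma 11, the finite values of $w_i$ are at most $W=n\bar t^{\,2}\delta\lceil\gamma/\eta\rceil$. Every point of the cell with $F(x)<\infty$ satisfies
$$F(x)\le G(x)+\frac\eta n\,w(x)<F(x)+\eta.\tag{6}$$

We extend $w_i$ to a $d_{J_i}$-periodic function on $\mathbb Z^s$ and compute its table. For each of the at most $\delta^s$ residue classes, Kannan's algorithm finds a point of the cell in that class or shows that there is none. In the first case we evaluate $g_i$ at this point, and in the second we enter $\infty$. By Lemma 11, the table is correct on the whole cell.

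For each $k\in\{0,\dots,nW\}$ we now minimize $G$ over the points of the cell with $w(x)\le k$. On the cell, the values of $G$ are multiples of $1/\operatorname{lcm}(1,\dots,\delta)$, and their absolute values are at most $(s+n\bar t)4^\varphi$. We can thus use binary search. Each step adds one inequality $G(x)\le\theta$ to the polytope of the cell and minimizes $w$ by Theorem 3.

We evaluate $F$ at all resulting points, over all admissible cells. We return the best one together with its second-stage solutions. If no point was found, we report infeasibility.

Every point found has finite $w$ and is therefore feasible. Conversely, let $x^*$ be optimal. For its cell and $k=w(x^*)$, the search finds a point $x$ with $w(x)\le w(x^*)$ and $G(x)\le G(x^*)$. By (6), $F(x)<F(x^*)+\eta$. This proves correctness.

For the running time, note that after clearing denominators all inequalities have numbers with $\psi=\mathcal O(\delta+\varphi+\log(ns\bar t))$ bits. Theorem 3 is called $\mathcal O((H+1)^s\,nW\psi)$ times. We apply it with $\varepsilon/2$ and insert the bounds on $H$ and $W$. Together with the listing of the cells and the tables, the total time is
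$$e^{(\omega/6+\varepsilon/2)s\delta}\cdot\delta^{\mathcal O(r+s)}\cdot2^{\mathcal O(s^2)}\,\bar t^{\,\mathcal O(rs)}\,(n\varphi)^{\mathcal O(s)}\,\lceil\gamma/\eta\rceil^2 .$$
For every positive integer $m$, the exponential series gives $\delta^m\le(2m/\varepsilon)^me^{\varepsilon\delta/2}$. Hence $\delta^{\mathcal O(r+s)}\le(r+s)^{\mathcal O(r+s)}e^{\varepsilon\delta/2}$. The factor $(r+s)^{\mathcal O(r+s)}$ is absorbed by $2^{\mathcal O(s^2)}\bar t^{\,\mathcal O(rs)}$, and the claimed bound follows. □

All objective values are integers, so for $\eta=1$ the solution of Theorem 2 is optimal. Moreover, $\delta\le D$ holds for the original value of $\delta$, and $e^{2.372/6}<1.485$. This proves the main result.

**Theorem 1.** *For every fixed $\varepsilon>0$, the two-stage stochastic IP (1) can be solved deterministically in time*
$$e^{(\omega/6+\varepsilon)s\delta}\cdot 2^{\mathcal O(s^2)}\,(r+t)^{\mathcal O(rs)}\,(n\varphi)^{\mathcal O(s)}\,\gamma^2 .$$
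*In particular, the first factor can be replaced by $1.485^{sD}$.*
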